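\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ques}{Question}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\pt}{pt}
\DeclareMathOperator{\dir}{dir}

\title{Semidefinite Block Patterns\\ and\\ Undecidability of Asymptotic Image Closedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We project the positive semidefinite matrices of rank at most $r$ onto a pattern of off-diagonal $k\times k$ blocks, and ask at which rank the image becomes closed as $k$ grows. No algorithm can determine this from the pattern, even to within a factor $1+\eps$, for a small absolute constant $\eps$. The proof uses $\mathrm{MIP}^*=\mathrm{RE}$. Without that theorem, we construct one pattern with two block sizes whose asymptotic behaviour changes at a noncomputable ratio of the sizes. Applications include the NP-hardness of computing the Gram dimension of a graph.
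\end{abstract}

\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a loopless graph with $n$ vertices and at least one edge. Let $\mathcal S^n_{r+}$ be the cone of real positive semidefinite (PSD) matrices of rank at most $r$, and let $\mathcal P$ be the projection onto the entries indexed by $E$. The \emph{shadow of $G$ at rank $r$}, $\mathcal P(\mathcal S^n_{r+})\subseteq\R^E$, consists of the data that have a PSD completion of rank at most $r$. It is closed exactly when all data have a best least squares fit of this kind. We put
\[
c(G)=\min\{r\ge1:\mathcal P(\mathcal S^n_{r+})\text{ is closed}\},\qquad
s(G)=\min\{r:\mathcal P(\mathcal S^n_{r+})=\R^E\}.
\]
Thus closure fails for $1\le r<c(G)$ and holds for all $r\ge s(G)$.

Davidson and Wolkowicz \cite{DW} asked when the shadow is closed. They settled rank one, proved closure at every rank for complete bipartite graphs, and conjectured an extension to multipartite graphs. These statements concern block matrices of a fixed shape with blocks of arbitrary size. We call the shape, a finite simple graph $T$, a \emph{template}. A \emph{block pattern} is obtained by replacing each vertex of $T$ with an independent set, its \emph{block}, and each edge with a complete bipartite graph. We write $T[k]$ when all blocks have size $k$. For complete multipartite graphs we will see that $c(K_t[k])=(t-1)k$ if $t\ge3$. This suggests the following.

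\begin{ques}
Given a template, at what rank does the shadow become closed, as a function of the block sizes?
\end{ques}

We show that there is no effective answer, even an approximate one.

\begin{theorem}\label{thm:gap}
There is a constant $\eps>0$ and an algorithm that turns each Turing machine $M$ into a connected template $T$ with the following properties.
\begin{enumerate}
\item If $M$ halts on the empty input, then for some $k_0$ and all $k$,
\[
3k\le c(T[k])\le s(T[k])\le 3k_0\lceil k/k_0\rceil .
\]
\item Otherwise, $c(T[k])>(3+\eps)k$ for all $k$.
\end{enumerate}
\end{theorem}

Nor is there always an effective answer for a single template.

\begin{theorem}\label{thm:single}
There is a connected template with one marked vertex, and a noncomputable number $\gamma\in(0,1)$, with the following properties. Fix $0<\lambda\le1$. Let $G_k$ be the block pattern in which the marked block has size $\lceil\lambda k\rceil$ and the others have size $k$.
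\begin{enumerate}
\item If $\lambda\le\gamma$, then $3k\le c(G_k)\le s(G_k)\le 3k+o(k)$.
\item If $\lambda>\gamma$, then $c(G_k)>(3+\eps_\lambda)k$ for some $\eps_\lambda>0$ and all $k$.
\end{enumerate}
\end{theorem}

Both theorems need unbounded block sizes. For one graph and one rank, closedness is decidable by real quantifier elimination.

Background and preliminary results complete this section. Section~\ref{sec:block} encodes systems of matrix inequalities in the closedness of block patterns. Section~\ref{sec:apps} applies the encoding to prove the two theorems and some further consequences. Section~\ref{sec:concl} gives a summary and open questions.

\subsection{Background}

Without a rank restriction, closedness is characterized in \cite{DPW}. Families of ill-posed low-rank completion problems appear in \cite{TTV}. The complexity of completing one given partial matrix at low rank is studied in \cite{ELV,TVX}.

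Our encoding rests on von Staudt's arithmetic, in the ternary form of Hall \cite{Hall}. It has been used with subspaces and matrix coordinates by Herrmann and Ziegler \cite{HZ} and by K\"uhne and Yashfe \cite{KY}. The undecidability results of \cite{KY,Fritz} are the closest to ours. They concern the existence of one configuration of subspaces, whereas closedness concerns all data. We bridge this difference by making the configuration a regular solution of its equations. To do so we impose inequalities in place of exact relations, and the rest of the work is to make inequalities strong enough.

Regularity has its usual meaning. The shadow is the image of
\[
\Phi:(\R^r)^V\to\R^E,\qquad \Phi(x)=(x_i^Tx_j)_{ij\in E}.
\]
A \emph{stress} at $x$ is a symmetric matrix $\Omega$, supported on $E$, with $\sum_j\Omega_{ij}x_j=0$ for all $i$. The stresses form the orthogonal complement of the range of the derivative $\Phi'(x)$. A \emph{regular zero} is a point with $\Phi(x)=0$ and no nonzero stress. Let $\sigma(G)$ be the least $r$ for which one exists.

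Passing to Gram matrices shows that $n-\sigma(G)$ is van der Holst's parameter $\nu^=(\bar G)$ of the complementary graph \cite{vdH}; regularity is the strong Arnold property. The \emph{Gram dimension} $\gd(H)$ of a graph $H$ is the least $r$ such that every PSD matrix agrees, on the diagonal and on the edges of $H$, with a PSD matrix of rank at most $r$.

\begin{theorem}[Laurent and Varvitsiotis \cite{LV}]\label{thm:LV}
Every graph $H$ satisfies $\nu^=(H)\le\gd(H)$. \qed
\end{theorem}

\subsection{Preliminary Results}

\begin{lemma}\label{lem:chain}
We have $c(G)\le s(G)\le\sigma(G)$. Moreover, $s(G)\le n-\gd(\bar G)\le\sigma(G)$.
\end{lemma}

\begin{proof}
If there is a regular zero, then the shadow contains a neighbourhood of $0$ by the implicit function theorem. Being a cone, it equals $\R^E$. This proves the first assertion. The last inequality is Theorem~\ref{thm:LV}.

For the remaining inequality we minimize a fixed linear objective, as in \cite{LV,MSFL}. Choose a symmetric $B$, supported on $E$, whose entries on $E$ have no PSD completion of rank below $s(G)$. Given $X_0\succ0$, minimize $\langle B,X\rangle$ over all $X\succeq0$ that agree with $X_0$ outside $E$. The feasible set is compact and contains a positive definite point. So there is an optimal $X$ and a dual slack $S\succeq0$ that agrees with $B$ on $E$ and has $SX=0$. Hence $\rank X\le n-s(G)$. For singular $X_0$, apply this to $X_0+tI$ and pass to a convergent subsequence as $t\downarrow0$.
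\end{proof}

\begin{lemma}\label{lem:vertex}
For every vertex $v$, $\sigma(G-v)\le\sigma(G)\le\sigma(G-v)+1$.
\end{lemma}

\begin{proof}
A regular zero of $G$ restricts to one of $G-v$. Conversely, extend a regular zero of $G-v$ by giving $v$ a new coordinate vector. The new coordinate of the stress equations forces $\Omega_{iv}=0$ for all $i$.
\end{proof}

\section{Block Patterns}\label{sec:block}

For a vertex $v$ of the template, we collect the vectors of its block as the columns of a matrix $X_v$ with $r$ rows. The data on a template edge $uv$ is then $X_u^TX_v$.

\subsection{Failure of Closure for Cliques}

\begin{lemma}\label{lem:clique}
Suppose that the template has a clique $K$ of size $t\ge2$ and a disjoint independent set $J$ that contains a neighbour of each vertex of $K$. If all blocks in $K\cup J$ have size $k$, then $c(G)\ge tk$.
\end{lemma}

\begin{proof}
Let $1\le r<tk$, and let $Y\in\R^{r\times k}$ have rank $j=\min\{r,k\}$. Put $X_v=\theta Y$ on $K$, $X_v=Y/\theta$ on $J$, and $X_v=0$ elsewhere. As $\theta\to0$, the data tend to $Y^TY$ on the edges between $K$ and $J$ and to zero on the other edges. A completion of the limit has $t$ mutually orthogonal blocks of rank at least $j$. But $tj>r$.
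\end{proof}

\begin{cor}\label{cor:multi}
For $t\ge3$, $c(K_t[k])=s(K_t[k])=(t-1)k$.
\end{cor}

\begin{proof}
Use Lemma~\ref{lem:clique} for the lower bound. For the upper bound, start from one block and add vertices using Lemma~\ref{lem:vertex}.
\end{proof}

In particular, the tripartite conjecture of \cite{DW} fails for $K_3[2]$.

\subsection{Arithmetic with Subspaces}

A \emph{formula} is an expression built from noncommuting variables and $0,1,-1$ by sums, products and transposes. We evaluate formulas on real $k\times k$ matrices.

Give $H=(\R^k)^3$ an inner product with matrix $D=\operatorname{diag}(D_0,I,D_2)\succ0$. A $k$-dimensional subspace $U\subseteq H$ has two descriptions. It is the \emph{point} $X\in\R^{3k\times k}$ if $U$ is the range of $X$. It is the \emph{line} $N\in\R^{k\times3k}$ if $U^\perp=\ker N$. So the point $X$ is also the line $X^TD$, and it is orthogonal to the line $N$ exactly when $NX=0$. For $k\times k$ matrices $a,b,m$, write
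\[
\pt(a,b)=\begin{bmatrix}I\\a\\b\end{bmatrix},\qquad
\dir(m)=\begin{bmatrix}0\\I\\m\end{bmatrix},\qquad
\begin{aligned}
\{y=mx+b\}&=\begin{bmatrix}b&m&-I\end{bmatrix},\\
\{x=my+b\}&=\begin{bmatrix}b&-I&m\end{bmatrix}.
\end{aligned}
\]
The three summands $e_0,e_1,e_2$ of $H$ are the \emph{axes}. Thus $e_0=\pt(0,0)$ and $e_1=\dir(0)=\{x=0\}$. The \emph{unit} is $\pt(I,I)$.

If two $k$-dimensional subspaces satisfy $U\cap U'=0$, put $U\times U'=(U+U')^\perp$. Direct multiplication gives
\begin{equation}\label{eq:rules}
\begin{aligned}
\pt(a,b)\times e_2&=\{x=a\}, & \{x=a\}\times\{y=mx+b\}&=\pt(a,ma+b),\\
\pt(a,b)\times\dir(m)&=\{y=mx+b-ma\}, & \{y=a\}\times\{x=my+b\}&=\pt(ma+b,a),\\
e_0\times\pt(I,m)&=\{y=mx\}, & e_0\times\{y=mx\}&=\dir(m).
\end{aligned}
\end{equation}
In each rule the two arguments intersect trivially for \emph{all} $a,b,m$. Indeed, their point matrices, or their line matrices, together contain a block triangular submatrix with two diagonal blocks $\pm I$.

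\begin{lemma}\label{lem:staudt}
Let $f(a_1,\dots,a_q)$ be a formula of length $L$. The line $\{x=f(a)\}$ can be obtained from the axes, the unit and any points $\pt(a_i,b_i)$ by $O(L)$ applications of \eqref{eq:rules}. The sequence of operations does not depend on $k$, $D$ or the matrices $a_i,b_i$.
\end{lemma}

\begin{proof}
Call $a$ \emph{available} if $\{x=a\}$ has been constructed. The diagonal $\{y=x\}=\{x=y\}$ is $e_0\times\pt(I,I)$.

Both coordinates of a constructed point $\pt(a,b)$ become available. For the first, multiply by $e_2$. For the second, multiply in turn by $e_1$, the diagonal and $e_2$. In particular, $0$, $I$ and the $a_i$ are available.

Conversely, an available $b$ gives $\pt(b,b)$ on the diagonal, and then $\{y=b\}$. So available $a,b$ give $\pt(a,b)$. An available $m$ gives $\pt(I,m)$, and then $\dir(m)$. Sums, products and $-I$ now come from
\[
\{x=a\}\times\bigl(\pt(0,b)\times\dir(m)\bigr)=\pt(a,ma+b),\qquad
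e_1\times\bigl(\pt(I,0)\times\dir(I)\bigr)=\pt(0,-I).
\]
Finally, the point $\dir(m)$ is the line $\{x=-m^TD_2y\}$. Hence $\{x=I\}\times\dir(I)=\pt(I,-D_2^{-1})$, which gives $\{y=-D_2^{-1}\}$. The transpose comes from
\[
\{y=-D_2^{-1}\}\times\dir(m)=\pt(m^T,-D_2^{-1}).\qedhere
\]
\end{proof}

\subsection{Encoding Matrix Inequalities}

\begin{theorem}\label{thm:encode}
Let $f_1,\dots,f_m$ be formulas of length at most $L$. One can construct in polynomial time a connected template $T$, with distinguished vertices $t_1,\dots,t_m$, that has the following properties. Let $G$ be the block pattern with blocks of size $l_j\le k$ at $t_j$ and of size $k$ elsewhere. Below, $A$ denotes a tuple of real $k\times k$ matrices.
\begin{enumerate}
\item We have $c(G)\ge3k$.
\item If, for some $A$, each $f_j(A)+f_j(A)^T$ has at least $l_j$ positive eigenvalues, then $\sigma(G)\le3k$.
\item If the shadow of $G$ is closed at rank $3k+e$, where $e\ge0$, then, for some $A$, each $f_j(A)+f_j(A)^T$ has at least $l_j-Ce$ nonnegative eigenvalues. The constant $C$ depends only on $L$.
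\end{enumerate}
\end{theorem}

\begin{proof}
Introduce new variables $Z_j,W_j$ and put
\[
R_j=f_j-Z_j^TZ_j-W_j+W_j^T.
\]
The vertices of $T$ are listed in the following order.
\begin{itemize}
\item Three mutually adjacent \emph{axes} $e_0,e_1,e_2$, a \emph{unit}, and an \emph{input} for each variable.
\item A \emph{gate} for each operation $\times$ in the constructions of Lemma~\ref{lem:staudt} for $R_1,\dots,R_m$. A gate is adjacent to its two arguments, its \emph{parents}. Let $w_j$ be the gate that gives $\{x=R_j\}$.
\item The vertices $t_j$. Each is adjacent to $e_1$, $e_2$ and $w_j$.
\item The \emph{guards}. To guard a set $S$ of earlier vertices, add $|S|$ new vertices, each with neighbourhood $S$. We guard each earlier vertex alone, the two parents of each gate, the unit together with each two axes, and each input together with $e_1,e_2$.
\end{itemize}
This graph is connected. Item 1 follows from Lemma~\ref{lem:clique}, applied to the axes and their individual guards.

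\medskip\noindent\emph{Item 2.}
Let the columns of $Y_j\in\R^{k\times l_j}$ be orthonormal eigenvectors of $S_j=\frac12(f_j(A)+f_j(A)^T)$ with positive eigenvalues. Choose $Z_j\succ0$ with $Z_j^2Y_j=S_jY_j$, and put $W_j=\frac12f_j(A)$. Then $R_jY_j=0$.

Run the constructions with $D=I$ and with inputs of the form $\pt(a,0)$. Let $X_v$ be the point matrix, or the transposed line matrix, obtained at $v$. Put $X_{t_j}=\pt(0,0)Y_j$, and let the guards be zero. The data is $R_jY_j$ on the edge $w_jt_j$ and zero on all other edges. So we have a zero of $\Phi$.

This description of the data stays valid when we vary the $Z_j,W_j$, and the $X_v$ depend polynomially on them. Since $Z_j$ is invertible, the derivative of $Z_j^TZ_j$ maps onto the symmetric matrices. The derivative of $W_j-W_j^T$ maps onto the skew-symmetric ones. Also $Y_j$ has full column rank. Hence the range of $\Phi'$ contains every vector supported on the edges $w_jt_j$, and every stress vanishes on those edges.

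Disregard those edges. For each vertex $v$, the columns of the matrices $X_u$ at its earlier neighbours are then jointly linearly independent. If a stress were nonzero, take the last vertex $v$ at which it has a nonzero block. The equation $\sum_uX_u\Omega_{uv}=0$ would contradict this independence. So the zero is regular.

\medskip\noindent\emph{Item 3.}
Prescribe the matrix $[\,I\ \ 0\,]$ of full row rank between each guarded set and its guards, and zero on all other edges. This data lies in the closure of the shadow. Indeed, give the vertices other than guards generic matrices multiplied by $\theta$. A guarded set has at most $3k$ columns, so they are independent and we can solve for its guards. The other entries are $O(\theta^2)$.

By closedness the data has a realization in $\R^{3k+e}$. Let $V_v$ be the range of $X_v$. The columns in each guarded set are independent, and adjacent vertices other than guards have orthogonal ranges. Let $H=V_{e_0}\oplus V_{e_1}\oplus V_{e_2}$, which has codimension $e$. We compare the $V_v$ with an exact construction $\hat V_v$ inside $H$, using the metric
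\[
d(U,U')=\dim(U+U')-\dim(U\cap U').
\]
This metric is preserved by orthogonal complementation, and $d(U+W,U'+W)\le d(U,U')$.

For the axes, put $\hat V_v=V_v$. If $v$ is the unit or an input, extend $V_v\cap H$ to a $k$-dimensional subspace $\hat V_v\subseteq H$ that is still independent of each pair of axes with which $v$ is guarded. This can be done one vector at a time, avoiding finitely many proper subspaces. Then $d(V_v,\hat V_v)\le2e$.

The new unit projects isomorphically onto each axis. Choose a basis of it whose projection onto $V_{e_1}$ is orthonormal, and use the three projections as a basis of $H$. In these coordinates the inner product has the form $D$ above, the unit is $\pt(I,I)$, and each input is some $\pt(a,b)$. Their first coordinates define $A,Z_j,W_j$. Run the constructions in $H$ to define $\hat V_w$ at each gate.

Let $w$ be a gate with parents $u,v$. Then $V_w$ has codimension $e$ in $(V_u+V_v)^\perp$, and $\hat V_w$ has codimension $e$ in $(\hat V_u+\hat V_v)^\perp$, with complements taken in $\R^{3k+e}$. Therefore
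\[
d(V_w,\hat V_w)\le d(V_u,\hat V_u)+d(V_v,\hat V_v)+2e.
\]
The depth of $w_j$ is $O(L)$, so $d(V_{w_j},\hat V_{w_j})\le C'e$, where $C'$ depends only on $L$.

The space $V_{t_j}\cap H$ has dimension at least $l_j-e$, lies in $V_{e_0}$, and is orthogonal to $V_{w_j}$. So it has a subspace of dimension at least $l_j-(C'+1)e$ that is orthogonal to $\hat V_{w_j}=\{x=R_j\}$. This says that $\dim\ker R_j\ge l_j-(C'+1)e$. On that kernel, $\xi^Tf_j(A)\xi=|Z_j\xi|^2\ge0$.
\end{proof}

\section{Games, Counter Machines, Gram Dimension}\label{sec:apps}

We write $\tau$ for the trace divided by the matrix size, $\|X\|_2=\tau(X^TX)^{1/2}$, and $\|X\|$ for the operator norm.

\subsection{Nonlocal Games}

A \emph{game} consists of two disjoint finite sets of questions, a probability distribution $\mu$ on their product, a finite answer set $\mathcal A$, and sets $\mathcal W_{xy}\subseteq\mathcal A^2$ of winning answers. A \emph{measurement} is a family of PSD matrices with sum $I$. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$. Its first item is the existence of a perfect projective, consistent and commuting strategy. Its second is soundness for maximally entangled states.

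\begin{theorem}[Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}; see also \cite{BCV}]\label{thm:mip}
There is an algorithm that turns each Turing machine $M$ into a game with the following properties.
\begin{enumerate}
\item If $M$ halts on the empty input, then each question $x$ has a measurement $(P^x_a)_{a\in\mathcal A}$ by projections, all on one finite-dimensional complex space, such that for $\mu(x,y)>0$ the matrices $P^x_a,P^y_b$ commute, and their product is zero unless $(a,b)\in\mathcal W_{xy}$.
\item Otherwise, all finite-dimensional measurements satisfy
\[
\sum_{x,y}\mu(x,y)\sum_{(a,b)\in\mathcal W_{xy}}\tau(P^x_aP^y_b)\le\tfrac12.
\]
\end{enumerate}
\end{theorem}

We need relations of bounded length, with a tolerance that does not depend on the game. Results of this kind are known \cite{CM}. Since we need no efficiency, the long code \cite{BGS,Has} and matrix-valued Fourier decoding \cite{IV} give a short proof.

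A \emph{context} $\kappa$ is either a question, with $\mathcal A_\kappa=\mathcal A$, or a pair $xy$ in the support of $\mu$, with $\mathcal A_\kappa=\mathcal W_{xy}$. Take a variable $U_{\kappa,f}$ for each function $f:\mathcal A_\kappa\to\{\pm1\}$. Within each context, and between contexts, impose
\begin{equation}\label{eq:long}
\begin{gathered}
U_f^2=1,\qquad U_fU_g=U_{fg},\qquad U_{-1}=-1,\qquad
U_f+U_g+U_h=1\ \text{ if } f+g+h\equiv1,\\
U_{x,f}=U_{xy,f\circ\pi_1},\qquad U_{y,f}=U_{xy,f\circ\pi_2}.
\end{gathered}
\end{equation}
Here $\pi_1,\pi_2$ are the coordinate maps on $\mathcal W_{xy}$. We write each relation as $\rho=0$.

\begin{lemma}\label{lem:long}
If $M$ halts, then \eqref{eq:long} has a solution in real symmetric matrices. Otherwise no family of real symmetric involutions, of any size, has $\|\rho\|_2\le\delta:=1/200$ for all the relations.
\end{lemma}

\begin{proof}
In the halting case take $U_{x,f}=\sum_af(a)P^x_a$ and $U_{xy,f}=\sum_{(a,b)\in\mathcal W_{xy}}f(a,b)P^x_aP^y_b$. Regard these as real matrices of twice the size.

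Conversely, suppose that an approximate solution is given. Fix a context. For $S\subseteq\mathcal A_\kappa$ put
\[
\chi_S(f)=\prod_{a\in S}f(a),\qquad N_S=\bigl(\mathbb E_f\,\chi_S(f)U_f\bigr)^2,
\]
where $f$ is uniform. By Parseval's identity, $(N_S)$ is a measurement. Moreover,
\[
V_g:=\sum_S\chi_S(g)N_S=\mathbb E_f\,U_fU_{fg}
\]
is a contraction with $\|V_g-U_g\|_2\le\delta$. Taking $g=-1$ gives $\tau(N_\emptyset)\le\delta$.

Next choose $f,g,h$ by selecting, independently and uniformly at each $a$, the one of them that equals $-1$. Then $f+g+h\equiv1$. With $w=\sum_{|S|=1}\tau(N_S)$, averaging gives
\[
1-4\delta\le\sum_S3^{1-|S|}\tau(N_S)\le3\delta+w+\tfrac13(1-w).
\]
Hence $w\ge1-11\delta$ in every context.

Now fix a pair $xy$. Write $A_a,B_b,C_{ab}$ for the matrices $N_S$ of the singletons in the contexts $x,y,xy$. For $S\subseteq\mathcal W_{xy}$, let $S'$ consist of the answers with an odd number of $\pi_1$-preimages in $S$. Then
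\[
\sum_S\tau(N_{x,S'}N_{xy,S})=\mathbb E_f\,\tau(V_{x,f}V_{xy,f\circ\pi_1})\ge1-3\delta.
\]
The terms with $|S|\ne1$ contribute at most $11\delta$. So, with $\eta=14\delta$ and all sums below taken over $(a,b)\in\mathcal W_{xy}$,
\[
\sum\tau(A_aC_{ab})\ge1-\eta,\qquad\text{and likewise}\qquad\sum\tau(B_bC_{ab})\ge1-\eta.
\]
Consider the tuples $u=(A_a^{1/2}C_{ab}^{1/2})$, $v=(B_b^{1/2}C_{ab}^{1/2})$ and $z=(C_{ab}^{1/2})$, with the sum of the trace inner products. We have $|u|^2,|v|^2\ge1-\eta$. Since $(1-\sqrt t)^2\le1-t$ on $[0,1]$, we also have $|u-z|^2,|v-z|^2\le\eta$. By Cauchy--Schwarz and $\sum\|C_{ab}\|_2^2\le1$,
\[
1-3\eta\le\langle u,v\rangle=\sum\tau(C_{ab}A_a^{1/2}B_b^{1/2})\le\Bigl(\sum\tau(A_aB_b)\Bigr)^{1/2}.
\]
The family $(A_a)$ depends only on $x$, and $(B_b)$ only on $y$. Complete each to a measurement by adding the remainder to one member. The resulting value is at least $(1-42\delta)^2>\frac12$. So $M$ halts.
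\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
In \eqref{eq:long}, substitute $u=a+a^T$ for each variable. Apply Theorem~\ref{thm:encode} to the formulas $1-K^2\rho^T\rho$, with $K=2000$ and all $l_j=k$. Their lengths are bounded independently of $M$, so $C$ is an absolute constant. Put $\eps=10^{-7}/C$. In all cases $c(T[k])\ge3k$.

If $M$ halts, there is an exact solution of some size $k_0$. Direct sums give one for each multiple $k$ of $k_0$, and then $\sigma(T[k])\le3k$. Lemmas~\ref{lem:chain} and~\ref{lem:vertex} give item 1 for all $k$.

For item 2, suppose that the shadow is closed at rank $3k+e$ with $0\le e\le\eps k$. We obtain symmetric matrices $u$ such that each $\rho(u)$ has at most $Ce$ singular values above $1/K$. Let $U$ be the involution obtained from $u$ by replacing each eigenvalue with its sign, with $0$ counted as positive. The relation $u^2-1$ gives
\[
u=U+N+R,\qquad\|N\|\le1/K,\qquad\rank R\le Ce.
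\]
Each relation has degree at most two and at most three occurrences of variables. So $\rho(U)$ is the sum of a matrix of norm at most $5/K$ and one of rank at most $4Ce$. Also $\|\rho(U)\|\le4$. Hence
\[
\|\rho(U)\|_2^2\le25/K^2+64Ce/k<\delta^2.
\]
By Lemma~\ref{lem:long}, $M$ halts.
\end{proof}

\subsection{A Noncomputable Critical Ratio}

We now encode the run of a counter machine in dimensions of eigenspaces. This is in the spirit of Grabowski \cite{Gra}, and the resulting number is of the kind introduced by Specker \cite{Spe}.

A configuration is a vector $\mathbf c\in\mathbb Z_{\ge0}^q$. Its \emph{type} is $\theta=\{i:c_i=0\}$. A \emph{machine} assigns to each nonempty type an increment $\Delta(\theta)\in\mathbb Z^q$ and a label, \emph{up} or \emph{down}. Its run starts at $\mathbf c(0)=0$ and adds at each step the increment of the current type. The \emph{depth} $d_t$ is the number of down steps minus the number of up steps before time $t$.

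\begin{lemma}\label{lem:machine}
There is a machine with an infinite run of distinct configurations, all of nonempty type, such that $d_t\ge0$ and $\Sigma=\sum_{t\ge0}2^{-d_t}$ is finite and not computable.
\end{lemma}

\begin{proof}
Take a counter machine \cite{Min} that lists an undecidable recursively enumerable set of positive integers, without repetition, in an output counter. Its finite control can be stored in additional counters with values $0$ and $1$. Add a counter that stays zero, a clock that increases at each step, and two counters $\alpha,\beta$.

Ordinary steps, including changes of control state, are down steps that add $1$ to $\alpha$. When a number $i$ is output, insert three phases.
\begin{enumerate}
\item Make $i$ down steps, each moving a unit from the output counter to $\beta$.
\item Make up steps, each subtracting $1$ from $\alpha$, until $\alpha=0$.
\item Make $i$ down steps, each subtracting $1$ from $\beta$ and adding $2$ to $\alpha$.
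\end{enumerate}
The depth always equals $\alpha+\beta$, so it equals $i$ at the end of the second phase. These times and $t=0$ are its only local minima. Summing geometric series gives $\Sigma\le2+3\sum_{i\ge1}2^{-i}=5$.

If $\Sigma$ were computable, then given $i$ we could find a time after which the remaining terms sum to less than $2^{-i}$. The number $i$ cannot be output after that time. This would decide the listed set.
\end{proof}

Fix this machine and put $\gamma=1/\Sigma$. Take variables $p,x_i,y_i,z_i,v_{\theta1},v_{\theta2}$, for $1\le i\le q$ and nonempty $\theta$. Write $\Pi_\theta=\prod_{i\in\theta}z_i\prod_{i\notin\theta}(1-z_i)$, in a fixed order. Consider the following relations, with denominators cleared:
\begin{equation}\label{eq:machine}
\begin{gathered}
p=p^Tp,\qquad x_ip=p,\qquad x_i=x_i^T,\qquad z_i(1-x_i)=0,\qquad 1-z_i=2y_i(1-x_i),\\
x_iv_{\theta j}=2^{-\Delta_i(\theta)}v_{\theta j}x_i,\\
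v_{\theta j}^Tv_{\theta j'}=\delta_{jj'}\Pi_\theta\quad(\theta\text{ up}),\qquad
v_{\theta1}^Tv_{\theta1}+v_{\theta2}^Tv_{\theta2}=\Pi_\theta\quad(\theta\text{ down}).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item Let $0<\lambda<\gamma$ and $\eta>0$. For all large $k$ there are real $k\times k$ contractions for which $p$ is a projection of rank at least $\lambda k$ and each relation in \eqref{eq:machine} holds up to a matrix of rank at most $\eta k$.
\item If \eqref{eq:machine} holds in a von Neumann algebra with a tracial state $\tau$, with adjoints in place of transposes, then $\tau(p)\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, choose $t_1$ with $2^{-d_{t_1}}\le\eta$. For large $k$, choose $l\in[\lambda k,\gamma k]$ divisible by $2^{d_t}$ for all $t\le t_1$. Split $\R^k$ orthogonally into spaces $H_t$ of dimension $2^{-d_t}l$, for $t\le t_1$, and a remainder.

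Let $p$ project onto $H_0$. Let $x_i$ equal $2^{-c_i(t)}$ on $H_t$ and $0$ on the remainder. Let $z_i$ project onto $\ker(1-x_i)$. Let $y_i$ be zero on this kernel and $\frac12(1-x_i)^{-1}$ on its complement. Then $\Pi_\theta$ projects onto the sum of the $H_t$ of type $\theta$.

At an up step $t<t_1$ of type $\theta$, let $v_{\theta1},v_{\theta2}$ map $H_t$ isometrically onto two orthogonal halves of $H_{t+1}$. At a down step, let them map two orthogonal halves of $H_t$ isometrically onto $H_{t+1}$. Let them vanish elsewhere. All the relations hold except on $H_{t_1}$.

For item 2, let $Q_t$ be the projection onto $\bigcap_i\ker(x_i-2^{-c_i(t)})$. The $Q_t$ are mutually orthogonal, since the configurations are distinct. Also $p$ is a projection with $p\le Q_0$. The relations for $z_i$ give $z_iQ_t=Q_t$ if $c_i(t)=0$, and $z_iQ_t=0$ otherwise. So $\Pi_\theta Q_t=Q_t$ for the type $\theta$ at time $t$.

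The operators $b_j=v_{\theta j}Q_t$ have range in that of $Q_{t+1}$. At an up step they are partial isometries with initial projection $Q_t$ and orthogonal ranges. Hence $\tau(Q_{t+1})\ge2\tau(Q_t)$. At a down step they are contractions with $b_1^*b_1+b_2^*b_2=Q_t$. Hence $\tau(Q_t)=\sum_j\tau(b_jb_j^*)\le2\tau(Q_{t+1})$. We conclude that $1\ge\sum_t\tau(Q_t)\ge\Sigma\,\tau(p)$.
\end{proof}

Item 2 needs exact relations, while Theorem~\ref{thm:encode} supplies inequalities. We therefore add a matrix $h$ that forces the tolerance to tend to zero.

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Take two more variables $b,w$ and put $h=b^Tb$. Apply Theorem~\ref{thm:encode} to the formulas
\[
2-a^Ta,\qquad1-w^Tw,\qquad w^Thw-h-1,\qquad1-\rho^Th\rho,\qquad p+p^T-1.
\]
Here $a$ runs over the variables of \eqref{eq:machine} and $\rho$ over its relations. Let $m$ be the number of formulas, and mark the vertex $t_j$ of the last one. In all cases $c(G_k)\ge3k$.

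Let $\lambda<\gamma$ and $0<\eta<1$, and take the matrices of Lemma~\ref{lem:trace}. Let $h=\operatorname{diag}(8,8^2,\dots,8^k)$, and let $w$ be one half of the shift that sends each coordinate vector to the next and the last to zero. Then $w^Thw-h-I$ has $k-1$ positive eigenvalues. So each unmarked formula has at least $k-\lceil\eta k\rceil$ positive eigenvalues, and the marked one has at least $\lceil\lambda k\rceil$. Use these numbers as the $l_j$, and then restore the omitted vertices by Lemma~\ref{lem:vertex}. For all large $k$ this gives
\[
\sigma(G_k)\le3k+m\lceil\eta k\rceil.
\]
Since $\eta$ is arbitrary, item 1 holds for $\lambda<\gamma$. The case $\lambda=\gamma$ follows by comparison with smaller $\lambda$, again using Lemma~\ref{lem:vertex}.

Now suppose that the conclusion of item 2 fails for some $\lambda$. Then the shadow is closed at rank $3k+e$ along a sequence with $e/k\to0$. Theorem~\ref{thm:encode} gives matrices at which each unmarked formula has at most $Ce$ negative eigenvalues.

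Let $F_t$ be the spectral subspace of $h$ for $[t,\infty)$, so that $F_0=\R^k$. On a subspace of $F_t$ of codimension at most $2Ce$,
\[
(w\xi)^Th(w\xi)\ge(t+1)|\xi|^2\ge(t+1)|w\xi|^2.
\]
Thus $w$ is injective there, and $\dim F_{t+1}\ge\dim F_t-2Ce$. So $F_t$ has codimension at most $2tCe$ for each integer $t\ge1$. The formula $1-\rho^Th\rho$ then gives $|\rho\xi|^2\le|\xi|^2/t$ on a subspace of codimension at most $(2t+1)Ce$.

Truncate the singular values of each variable of \eqref{eq:machine} at $\sqrt2$. This changes the variables and the relations by matrices of rank $O(e)$, and makes them uniformly bounded. Since $t$ is arbitrary, every relation now has $\|\rho\|_2\to0$. So \eqref{eq:machine} holds exactly in a tracial ultraproduct of the matrix algebras.

Along the sequence, $p+p^T-I$ has at least $\lambda k-O(e)$ nonnegative eigenvalues. Its limiting spectral distribution is that of $2p-1$, with $p$ a projection. Hence $\tau(p)\ge\lambda$, and Lemma~\ref{lem:trace} gives $\lambda\le\gamma$.
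\end{proof}

\subsection{Further Consequences}

The upper bounds above were proved for $\sigma$ and the lower bounds for $c$. Lemma~\ref{lem:chain} therefore carries them over to the complementary patterns, in which all diagonal blocks are specified.

\begin{cor}\label{cor:gd}
The bounds in Theorems~\ref{thm:gap} and~\ref{thm:single} also hold for $n-\gd(\bar G)$ and $n-\nu^=(\bar G)$, where $G$ is the block pattern and $n$ is its order. \qed
\end{cor}

The same construction applies with blocks of size one.

\begin{cor}\label{cor:np}
It is NP-hard to decide whether a graph $H$ on $n$ vertices has $\gd(H)\ge n-3$. The same holds for $\nu^=$.
\end{cor}

\begin{proof}
It is NP-hard to decide whether a system of equations $a_i+a_j+a_l=1$ has a solution in $\{\pm1\}$, as this is positive one-in-three satisfiability \cite{Sch}. Apply Theorem~\ref{thm:encode}, with all blocks of size one, to the formulas $1-100\rho^2$, where $\rho$ is $a_i^2-1$ or $a_i+a_j+a_l-1$.

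A solution gives $\sigma(T)\le3$. Conversely, $c(T)\le3$ gives real numbers with all $|\rho|\le1/10$. Each is within $1/10$ of its sign, so the signs solve the system. Now take $H=\bar T$ and use Lemma~\ref{lem:chain}.
\end{proof}

Closure can also depend on the arithmetic of the block size.

\begin{cor}\label{cor:semi}
Let $S$ be a nonempty set of positive integers that is closed under addition. There is a connected template $T$ such that the shadow of $T[k]$ at rank $3k$ is closed if, and only if, $k\in S$.
\end{cor}

\begin{proof}
The semigroup $S$ has finitely many generators $m_i$. Take variables $v_{ij}$ and symmetric variables $p_{ij}=a_{ij}+a_{ij}^T$, for $1\le j\le m_i$. Impose relations saying that the $p_{ij}$ are mutually orthogonal projections with sum $1$, and that $v_{ij}^Tv_{ij}=p_{i1}$ and $v_{ij}v_{ij}^T=p_{ij}$. Apply Theorem~\ref{thm:encode} to the formulas $1-K^2\rho^T\rho$, with $K$ large in terms of the $m_i$.

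For $k\in S$ the relations have an exact solution, so the shadow is closed. Conversely, closure gives a solution with errors of norm at most $1/K$. Let $P_{ij}$ be the spectral projection of $p_{ij}$ for $(\frac12,\infty)$. These projections are nearly orthogonal and their sum is near $I$, so $\R^k$ is the direct sum of their ranges. Since $v_{ij}^Tv_{ij}$ and $v_{ij}v_{ij}^T$ have the same spectrum, $\rank P_{ij}=\rank P_{i1}$. Hence $k=\sum_im_i\rank P_{i1}\in S$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the closedness of rank restricted shadows of block patterns can express arbitrary systems of polynomial matrix inequalities, uniformly in the block size, in the sense of Theorem~\ref{thm:encode}.

\subsection{Summary of Results}

\begin{enumerate}
\item For $t\ge3$ and $r\ge1$, the shadow of $K_t[k]$ is closed exactly when $r\ge(t-1)k$.
\item For general templates, no algorithm distinguishes between the following two cases:
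\begin{enumerate}
\item the shadow of $T[k]$ is closed at all ranks from $3k+O(1)$ on;
\item for every $k$, it is not closed at any rank from $1$ to $(3+\eps)k$.
\end{enumerate}
\item For one template with two block sizes, closure begins at rank $3k+o(k)$ exactly when the ratio of the sizes is at most a noncomputable number.
\item The block sizes with a closed shadow at rank $3k$ can form any additive semigroup of positive integers.
\item The bounds in items 2 and 3 transfer to the Gram dimension of the complementary pattern. Computing the Gram dimension of a single graph is NP-hard.
\end{enumerate}

\subsection{Open Questions}

Our templates contain triangles, and the encoding uses transposes and positivity. It does not cover bipartite templates, which describe the completion of rectangular matrices. Is the asymptotic closure rank computable in that case?

The constant $\eps$ that our proof gives is very small. What is the best factor to which the closure rank of large block patterns can be approximated? Does undecidability already occur at ranks between $2k$ and $3k$?

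Theorem~\ref{thm:single} uses two block sizes. We do not know whether $c(T[k])/k$ always converges, or whether its limit can itself be noncomputable.

\end{document}
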